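# A One-Inequality Proof of Transferability for Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This note derives the network transferability theorem of Koke et al. (2024), for directed and undirected graphs, from a single inequality applied once per layer. The printed statement needs two corrections: two exponents are interchanged, and the filters must be bounded on both graphs. We show that both corrections are necessary and prove the corrected statement. For undirected graphs, we also replace the resolvent analysis behind the theorem's application to coarse-graining by one short estimate on diffusion flows.

## 1. Introduction

A graph convolutional network (GCN) is **transferable** if the same weights produce nearly the same features on similar graphs (Levie et al., 2021). Koke et al. (2024), henceforth *the source*, call two graphs similar when their diffusion flows are close. Their main result, Theorem 3.9, bounds the transfer error of a deep network with biases by the transfer errors of its filters.

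The established proofs of such bounds have two parts. One recursion controls the size of the hidden features, a second controls the error, and the solution of the first is substituted into the second. This is the pattern in Levie et al. (2021), in the source, and recently in Zhu et al. (2026). The source then runs the error recursion again for its bidirectional setting.

Applying the theorem to coarse-grained graphs takes more work. The source proves a resolvent estimate by perturbing matrix inverses, as in Koke et al. (2023), and passes to general filters by contour integration. Koke (2026a;b) extends resolvent convergence to much more general operators and to directed graphs. Koke et al. (2026, Theorem 7.1) state a related network bound that also covers message passing. Our comparison with that paper is limited to its main text.

**Contributions:** We track one quantity: the error plus a multiple of the feature norm. Letting the multiple vary with depth makes this quantity grow by at most a fixed factor per layer. This removes the separate bound on hidden features, the geometric series and the nested sum. The bidirectional theorem becomes a special case. For undirected coarse-graining, we bound the diffusion flows directly, uniformly in time and with explicit constants. This needs no contour integrals, resolvent perturbation theory or large-weight assumption. No result of the source is assumed.

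The tools are classical. We split the filter error as the source does (see also Levie et al., 2019, Lemma 3), and reweighting a norm is a standard way to handle a triangular recursion. The diffusion estimate combines Duhamel's formula, used for strong-coupling limits by Burgarth et al. (2019), with the duality argument for parabolic Galerkin methods (Luskin & Rannacher, 1982).

## 2. Preliminaries

**Graphs and feature spaces:** Graphs are finite and may be directed. They have edge weights $w_{ij}\ge0$ and node weights $\mu_i>0$. Feature matrices carry the norm $\|X\|^2=\sum_{i,j}\mu_i|X_{ij}|^2$. Linear maps $T$ between signal spaces carry the induced operator norm, and weight matrices $V$ carry the spectral norm. Thus $\|TXV\|\le\|T\|\|X\|\|V\|$.

**Graph Convolutional Networks:** Fix a characteristic operator $L$ on $G$, such as a Laplacian, and finitely many filter matrices $\psi_i(L)$. A network with $K\ge1$ layers computes $\Phi(L,X)=X^K$ from $X^0=X$ by

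$$X^\ell=\rho\Big(\sum_i\psi_i(L)X^{\ell-1}W_i^\ell+B^\ell\Big),\qquad B^\ell=\mathbb 1_G\,b^\ell. \tag{1}$$

Here $b^\ell$ is a row vector. The function $\rho$ acts entrywise, is $1$-Lipschitz and satisfies $\rho(0)=0$. On a second graph $\tilde G$, the same network uses the filters $\psi_i(\tilde L)$ and the biases $\tilde B^\ell=\mathbb 1_{\tilde G}\,b^\ell$. A linear map $J$ takes signals from $G$ to $\tilde G$, and a linear map $\tilde J$ takes them back.

**Laplace Transform Filters:** These have the form $\psi(L)=\int_{[0,\infty)}e^{-tL}\,d\hat\psi(t)$, where $\hat\psi$ is a complex measure of finite total variation $\|\hat\psi\|_1$. We assume that the integral converges absolutely for the operators in use, as it does whenever their flows are bounded. For $k\ge1$ and $t_0,\lambda>0$:

- the point mass at $kt_0$ gives the exponential filter $e^{-kt_0L}$;
- the density $t^{k-1}e^{-\lambda t}/(k-1)!$ gives the resolvent filter $(L+\lambda)^{-k}$.

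## 3. Transferability via a Single Inequality

**Single Filter Transferability:** We first recall Theorem 3.5 of the source. Its proof, moving the norm inside the integral, needs no simplification.

**Proposition 3.1.** *Every Laplace transform filter satisfies*

$$\|J\psi(L)-\psi(\tilde L)J\|\le\|\hat\psi\|_1\sup_{t\ge0}\|Je^{-tL}-e^{-t\tilde L}J\|,$$

$$\|\psi(L)-\tilde J\psi(\tilde L)J\|\le\int\|e^{-tL}-\tilde Je^{-t\tilde L}J\|\,d|\hat\psi|(t).$$

**Network Transferability:** The main theorem allows arbitrary filters and places no restriction on $L$, $\tilde L$ or $\|J\|$.

**Theorem 3.2.** *Suppose that, for all $i$ and $\ell$,*

$$\sum_i\|W_i^\ell\|\le W,\qquad\|B^\ell\|\le B,\qquad\|\psi_i(L)\|,\ \|\psi_i(\tilde L)\|\le C,$$

*where $CW>1$. Suppose that $J\rho(Y)=\rho(JY)$ for all $Y$ and, if there are biases, that $J\mathbb 1_G=\mathbb 1_{\tilde G}$. Put $\delta=\max_i\|J\psi_i(L)-\psi_i(\tilde L)J\|$. Then*

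$$\|J\Phi(L,X)-\Phi(\tilde L,JX)\|\le KC^{K-1}W^K\Big(\|X\|+\frac{B}{CW-1}\Big)\delta. \tag{2}$$

The proof is in Appendix A. Let $X^\ell$ and $\tilde X^\ell$ be the hidden features on the two graphs, with $\tilde X^0=JX$. For $s\ge0$, set

$$E_\ell(s)=\|JX^\ell-\tilde X^\ell\|+s\big(\|X^\ell\|+\beta\big),\qquad\beta=\frac{B}{CW-1}.$$

The whole argument is the inequality

$$E_\ell(s)\le CW\cdot E_{\ell-1}(s+\delta/C). \tag{3}$$

Each layer pays for its filter error by raising $s$ by $\delta/C$, and the shift $\beta$ absorbs the biases.

**Relation to the printed statement:** Theorem 3.9 of the source has $C^KW^{K-1}$ in place of $C^{K-1}W^K$, and it asks only for $\|\psi_i(\tilde L)\|\le C$. Section 4 shows that each of these makes the statement false. Theorem 3.2 is what the source's argument establishes: that argument uses the bound $C$ on both graphs and concludes through its Theorem E.1, whose exponents are those of (2). When $W\le C$, the bound (2) also implies the one with the printed exponents.

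The bidirectional version, Theorem I.17 of the source, follows with the same corrections (Appendix B).

**Corollary 3.3.** *Let $W$ and $B$ be as in Theorem 3.2. Suppose that $\|\psi_i(L)\|,\|\tilde J\psi_i(\tilde L)J\|\le C$ and $CW>1$. Suppose that $J\tilde J=Id$, that $\tilde J$ commutes with $\rho$ and, if there are biases, that $\tilde J\mathbb 1_{\tilde G}=\mathbb 1_G$. Then $\|\Phi(L,X)-\tilde J\Phi(\tilde L,JX)\|$ is at most the right side of (2), with*

$$\delta=\max_i\|\psi_i(L)-\tilde J\psi_i(\tilde L)J\|.$$

If $\|J\|,\|\tilde J\|\le1$, as the source assumes in its proof, the second filter bound follows from $\|\psi_i(\tilde L)\|\le C$.

**Example: Coarse-Graining Graphs.** Let $G$ be undirected, with Laplacian $(\Delta x)_i=\mu_i^{-1}\sum_jw_{ij}(x_i-x_j)$. Split its edges into a non-empty set of strong edges and a set of regular edges, so that $\Delta=\Delta_{\rm high}+\Delta_{\rm reg}$. Let $\gamma$ be the smallest non-zero eigenvalue of $\Delta_{\rm high}$, and put $a=\|\Delta_{\rm reg}\|$.

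Collapse each connected component of the strong edges to one node, adding up node weights and edge weights. This gives a graph $\underline G$ with Laplacian $\underline\Delta$. The map $J^\downarrow$ takes the $\mu$-weighted average over each component. The map $J^\uparrow$ copies each value back to its component.

**Theorem 3.4.** *In this undirected setting, for every $t\ge0$,*

$$\|e^{-t\Delta}-J^\uparrow e^{-t\underline\Delta}J^\downarrow\|\le e^{-\gamma t}+\frac{5a}{2\gamma}. \tag{4}$$

The proof is in Appendix C. Integrating (4) against $e^{-\lambda t}\,dt$ gives, for every $\lambda>0$,

$$\|(\Delta+\lambda)^{-1}-J^\uparrow(\underline\Delta+\lambda)^{-1}J^\downarrow\|\le\frac1{\gamma+\lambda}+\frac{5a}{2\lambda\gamma}.$$

This is the source's estimate (2), with explicit constants. The first term cannot be dropped, since equality holds when $a=0$. General Laplace transform filters are treated in the same way, so this application does not need the source's Theorems 3.7 and 3.8.

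**Corollary 3.5.** *In the setting of Theorem 3.4, consider a network with Laplace transform filters. Let $W$ and $B$ be as in Theorem 3.2, and choose $C\ge\max_i\|\hat\psi_i\|_1$ with $CW>1$. Then*

$$\|\Phi(\Delta,X)-J^\uparrow\Phi(\underline\Delta,J^\downarrow X)\|\le KC^{K-1}W^K\big(\|X\|+\beta\big)\Big(\max_i\int e^{-\gamma t}\,d|\hat\psi_i|(t)+\frac{5aC}{2\gamma}\Big).$$

Suppose $\gamma\to\infty$ while $a$ stays bounded. If no $\hat\psi_i$ has an atom at $0$, the last factor tends to zero by dominated convergence. For the exponential and resolvent filters of Section 2 the integral equals $\psi_i(\gamma)$, so the last factor is $O(1/\gamma)$.

## 4. Exact Results on Two Nodes

Two examples show that the corrections are necessary. Take two nodes of unit weight, and let $L_w$ be the Laplacian of an edge of weight $w$ between them. Use $J=Id$, $\rho(z)=z$, one channel, one filter and no biases. Give every layer the weight $W$, where $CW>1$. The input $X=(1,-1)^\top$ satisfies $L_wX=2wX$. In both examples, $w>0$ and $\delta=C(1-e^{-2w})$.

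**Example 4.1 (the exponents).** Let $L=L_0$, $\tilde L=L_w$ and $\psi(z)=Ce^{-z}$. Both filter matrices have norm $C$, and the transfer error is

$$W^K\big(C^K-(C-\delta)^K\big)\|X\|.$$

Its ratio to the right side of (2) tends to $1$ as $w\to0$. Hence the coefficient $KC^{K-1}W^K$ is optimal, and the printed bound fails at every depth when $W>C$. For $K=C=1$ and $W=2$, the error is $2\delta\|X\|$ while the printed bound is $\delta\|X\|$.

**Example 4.2 (the bound on both graphs).** Let $L=L_w$, $\tilde L=L_0$ and $\psi(z)=C(2-e^{-z})$. Now $\|\psi(\tilde L)\|=C$, but $\|\psi(L)\|=C+\delta$. The error is

$$W^K\big((C+\delta)^K-C^K\big)\|X\|,$$

which exceeds the right side of (2) for every $K\ge2$. Taking $C=W=2$ shows that the failure occurs with either choice of exponents.

## 5. Conclusion

The corrected network transferability theorem and its bidirectional version both follow from (3), on directed and undirected graphs alike. With the diffusion estimate (4), this gives a short, self-contained proof that Laplace transform networks transfer between an undirected graph and its coarse-graining, under the conditions above. Coarse-graining of directed graphs is a separate question, for which we refer to Koke (2026b).

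## A. Proof of Theorem 3.2

*Proof.* Write $T_i=\psi_i(L)$, $\tilde T_i=\psi_i(\tilde L)$, $Y=X^{\ell-1}$ and $\tilde Y=\tilde X^{\ell-1}$. The map $J$ commutes with $\rho$ and sends $B^\ell$ to $\tilde B^\ell$, and $\rho$ is $1$-Lipschitz with $\rho(0)=0$. Therefore

$$
\begin{aligned}
E_\ell(s)&\le\sum_i\|W_i^\ell\|\Big(\|JT_iY-\tilde T_i\tilde Y\|+s\|T_iY\|\Big)+s(B+\beta)\\
&\le W\Big(C\|JY-\tilde Y\|+(\delta+sC)\|Y\|\Big)+sCW\beta\\
&\le CW\cdot E_{\ell-1}(s+\delta/C).
\end{aligned}
$$

The second line uses $JT_iY-\tilde T_i\tilde Y=\tilde T_i(JY-\tilde Y)+(JT_i-\tilde T_iJ)Y$ and $B+\beta=CW\beta$. This proves (3). Apply it $K$ times, starting from $s=0$, and recall that $\tilde X^0=JX^0$:

$$\|JX^K-\tilde X^K\|=E_K(0)\le(CW)^KE_0(K\delta/C)=(CW)^K\,\frac{K\delta}{C}\,\big(\|X\|+\beta\big).\qquad\square$$

**Remark.** The condition $CW>1$ serves only to define $\beta$. With $\beta=0$ instead, the same computation gives (3) with an extra term $sB$. For all $C,W>0$, the error is therefore at most

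$$\frac\delta C\Big(K(CW)^K\|X\|+B\sum_{m=1}^{K-1}m(CW)^m\Big).$$

This covers the remaining cases treated in Appendix E of the source.

## B. Proof of Corollary 3.3

*Proof.* Put $Y^0=X$, and $Y^\ell=\tilde J\tilde X^\ell$ for $\ell\ge1$. Since $\tilde X^0=JX$ and $J\tilde J=Id$, we have $JY^\ell=\tilde X^\ell$ for all $\ell\ge0$. Applying $\tilde J$ to the layer rule on $\tilde G$ gives

$$Y^\ell=\rho\Big(\sum_i\big[\tilde J\psi_i(\tilde L)J\big]Y^{\ell-1}W_i^\ell+B^\ell\Big).$$

Thus $\tilde J\Phi(\tilde L,JX)$ is the output of a network on $G$ itself, with input $X$ and filter matrices $\tilde J\psi_i(\tilde L)J$. Appendix A treats the filters as arbitrary matrices. It therefore applies to these two networks on $G$, with the identity as the map between them. $\square$

## C. Proof of Theorem 3.4 and Corollary 3.5

The map $J^\uparrow$ is an isometry with adjoint $J^\downarrow$. Its range consists of the signals that are constant on each strong component, which is $\ker\Delta_{\rm high}$. So $P=J^\uparrow J^\downarrow$ is the orthogonal projection onto this kernel. Put $Q=Id-P$. Substituting $x=J^\uparrow z$ into $\langle x,\Delta x\rangle=\frac12\sum_{i,j}w_{ij}|x_i-x_j|^2$ shows that $\underline\Delta=J^\downarrow\Delta J^\uparrow$. We write $(f*g)(t)=\int_0^tf(t-s)g(s)\,ds$.

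*Proof of Theorem 3.4.* Fix unit vectors $x,y$ and set

$$u(t)=e^{-t\Delta}x,\qquad v(t)=J^\uparrow e^{-t\underline\Delta}J^\downarrow y.$$

Then $u'=-\Delta u$, $v'=-P\Delta v$, $v=Pv$ and $v(0)=Py$. Both flows have norm at most $1$. Put $f=\|\Delta_{\rm reg}u\|$, $g=\|\Delta_{\rm reg}v\|$ and $k(t)=e^{-\gamma t}$.

*Energy.* Clearly $f,g\le a$. For $p=u$ and for $p=v$, the operator inequality $\Delta_{\rm reg}^2\le a\Delta_{\rm reg}\le a\Delta$ gives

$$\|\Delta_{\rm reg}p\|^2\le a\langle p,\Delta p\rangle=-\frac a2\,\frac d{dt}\|p\|^2.$$

Hence $\int_0^\infty f^2$ and $\int_0^\infty g^2$ are at most $a/2$. By Cauchy–Schwarz, $f*g\le a/2$.

*Equalization within clusters.* We have $\|Qe^{-t\Delta_{\rm high}}\|=k(t)$ and

$$u(t)=e^{-t\Delta_{\rm high}}x-\int_0^te^{-(t-s)\Delta_{\rm high}}\Delta_{\rm reg}u(s)\,ds.$$

Thus $h:=\|Qu\|$ satisfies $h\le k+k*f$.

*Duality.* Since $\Delta_{\rm high}v=0$,

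$$\frac d{ds}\langle u(s),v(t-s)\rangle=-\langle u(s),Q\Delta v(t-s)\rangle=-\langle Qu(s),\Delta_{\rm reg}v(t-s)\rangle.$$

Integrating over $[0,t]$ and using $v(0)=y-Qy$ gives

$$\big\langle(e^{-t\Delta}-J^\uparrow e^{-t\underline\Delta}J^\downarrow)x,\,y\big\rangle=\langle Qu(t),y\rangle-\int_0^t\langle Qu(s),\Delta_{\rm reg}v(t-s)\rangle\,ds.$$

As $\int_0^\infty k=1/\gamma$, the modulus of the right side is at most

$$h+h*g\le k+k*(f+g+f*g)\le e^{-\gamma t}+\frac{a+a+a/2}{\gamma}.$$

Taking the supremum over $x$ and $y$ proves (4). $\square$

*Proof of Corollary 3.5.* Apply Corollary 3.3 with $J=J^\downarrow$ and $\tilde J=J^\uparrow$. We have $J^\downarrow J^\uparrow=Id$. Since $J^\uparrow$ only copies entries, it commutes with $\rho$ and preserves constants. Both maps and both diffusion flows are contractions, so the required filter norms are at most $\|\hat\psi_i\|_1\le C$. Proposition 3.1 and (4) give the stated bound on $\delta$. $\square$
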